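\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{How unfair can a knockout tournament be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hegarty, Martinsson and Wedin showed that a tournament which treats all players alike, and in which nobody can gain by losing a match, may still favour a worse player over a better one. They asked whether realistic formats can behave in this way. We study the question for knockouts with a uniformly random draw, assuming throughout that the matrix of match-winning probabilities is doubly monotonic. If the champion must be unbeaten then, however the pairings adapt to the results, his rank lies in a given set $S$ with probability at most $1-\prod_{j\in S}(1-1/j)$. Asymptotically there is no other constraint: every probability vector satisfying these inequalities is within total variation distance $4/n$ of the win vector of such an $n$-player tournament, for suitable Bradley--Terry players. Any fixed number of its leading coordinates can be approximated, as $n\to\infty$, by adaptive single elimination. In particular, for fixed $k$, the $k$th best player can win a knockout with probability close to $1/k$ while all better players have almost no chance. If the bracket is fixed in advance, on the other hand, no player is more than twice as likely to win as a better one, and the constant $2$ is best possible. This is the exact factor by which a 1978 conjecture of Chung and Hwang, disproved by Israel, can fail.
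\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In 1873 the Wanderers won the FA Cup by playing a single match. As holders they had been given a bye to the final, where they beat an Oxford University side which had come through the earlier rounds. Wimbledon granted its champions the same privilege until the early 1920s, and byes and ladders survive in many competitions today.

Such arrangements are plainly not even-handed. Suppose, however, that all positions in the draw, privileged or not, were handed out by lot. The rules would then be the same for everyone. Nor could anybody profit from throwing a match, since the loser goes home. One might expect that, in these circumstances, a better player is always at least as likely to lift the trophy as a worse one.

To make this precise, number the players $1,\dots,n$ from best to worst, and let $i$ beat $j$ with a fixed probability $p_{ij}$. We assume that $p_{ij}$ is non-increasing in $i$ and non-decreasing in $j$. Such a matrix is called \emph{doubly monotonic}, or strongly stochastically transitive. An important special case is the \emph{Bradley--Terry} model, where $p_{ij}=w_i/(w_i+w_j)$ for strengths $w_1\geq\dots\geq w_n>0$. Let $\pi_j$ be the probability that $j$ wins the tournament. In 1978 Chung and Hwang \cite{CH} conjectured that $\pi_1\geq\dots\geq\pi_n$ for every fixed bracket with a uniformly random draw, and proved this for Bradley--Terry players. Israel \cite{Is} disproved the conjecture with a bracket for $17$ players, one of whom has a bye to the final. Chen and Hwang \cite{ChH} then showed that it does hold for balanced brackets. See \cite[Section 2.6]{Fr} for an account of these results, and \cite{ACKPR} for bounds on $\pi_j$ when Bradley--Terry players are paired at random in each round.

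Hegarty, Martinsson and Wedin \cite{HMW}, prompted by Schwenk's work on seeding \cite{Sch}, considered arbitrary tournaments which are \emph{symmetric} (the rules ignore the players' identities) and \emph{honest} (losing a match never helps). They showed that such a tournament need not be \emph{fair}, in the sense that $\pi_1\geq\dots\geq\pi_n$ can fail by a wide margin. They determined the closure of the set of possible win vectors for $n=3$, and conjectured that for general $n$ it is a certain polytope $\mathcal A_n^*$. Their unfair tournaments are artificial: one player is left out of all the matches and may nevertheless be declared the winner. They therefore asked for more realistic examples, and whether some natural strengthening of honesty forces fairness. They also suggested studying the final standings as a whole.

Knockouts are the obvious testing ground for all three questions. They are in everyday use, and they are honest in the strongest possible sense, since a defeat reduces one's chances to zero. Our aim is to find out how much unfairness they leave room for, both when the bracket is fixed and when the pairings may depend on earlier results. The paper is laid out as follows. All results assume a doubly monotonic matrix.

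\begin{itemize}
\item Section \ref{sect:defi} contains the definitions. Besides knockouts we consider the wider class of \emph{unforgiving} tournaments, where the only requirement is that the champion be unbeaten.

\item In Section \ref{sect:unforgiving} we prove (Theorem \ref{thm:upper}) that every symmetric unforgiving tournament satisfies
\begin{equation}\label{eq:main}
\sum_{j\in S}\pi_j\;\leq\;1-\prod_{j\in S}\Bigl(1-\frac1j\Bigr)\qquad\text{for all }S\subseteq\{1,\dots,n\}.
\end{equation}
Thus $\pi_k\leq 1/k$, whereas symmetry and honesty alone allow $\pi_k$ to approach $1/2$ for every fixed $k\geq2$ as $n$ grows \cite{HMW}. It follows from \eqref{eq:main} that the win vector lies in $\mathcal A_n^*$, so the inclusion conjectured in \cite{HMW} holds for this class. We deduce \eqref{eq:main} from a result about the entire order of elimination (Theorem \ref{thm:exit}), which says that this order is never less just than a lottery.

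\item Section \ref{sect:extremal} shows that the inequalities \eqref{eq:main} are asymptotically a complete description, even for Bradley--Terry players. Unforgiving tournaments realize every probability vector satisfying them up to an error of $4/n$ (Theorem \ref{thm:allranks}). Adaptive knockouts, with exactly $n-1$ matches, do so in the first $m$ coordinates up to an error of $O(1/\log n)$, provided that $m\leq \log n/(7\log\log n)$ (Theorem \ref{thm:knockout}). For example, in a large knockout with a random draw, the second best player can win almost half of the time while the best player almost never wins.

\item Section \ref{sect:brackets} returns to the setting of Chung and Hwang. For a fixed bracket with a random draw we prove that $\pi_j\leq2\pi_i$ whenever $i<j$, and that no smaller constant will do (Theorem \ref{thm:bracket}).

\item Section \ref{sect:final} discusses what the results leave open.
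\end{itemize}

\section{Formal Definitions}\label{sect:defi}

We use the framework of \cite{HMW}. Write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$. A player's number is also called his \emph{rank}, so smaller ranks are better. Let $\mathcal M_n$ be the set of matrices $P\in[0,1]^{n\times n}$ with $p_{ij}+p_{ji}=1$ for all $i,j$; in particular $p_{ii}=\frac12$. Let $\mathcal D_n\subseteq\mathcal M_n$ consist of the doubly monotonic matrices, the monotonicity being understood to include the diagonal entries.

A \emph{tournament} is a randomized algorithm which arranges a bounded number of matches, one after another, and then names a winner. It may use the earlier results when choosing each pairing. Given $P$, player $i$ beats player $j$ with probability $p_{ij}$, independently of the past. The \emph{win vector} is $\pi(P)=(\pi_1,\dots,\pi_n)$.

\medskip\noindent
{\sc Symmetry, honesty and fairness:} A tournament is \emph{symmetric} if renaming the players, and permuting the rows and columns of $P$ accordingly, permutes the win vector in the same way. It is \emph{honest} if, for every $P\in\mathcal M_n$ and in every state, a participant in the next match is at least as likely to become champion after winning that match as after losing it. It is \emph{fair} if $\pi_1\geq\dots\geq\pi_n$ for all $P\in\mathcal D_n$.

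\medskip\noindent
{\sc Random draws:} A tournament has a \emph{random draw} if its rules refer only to \emph{slots} $1,\dots,n$, and slot $a$ is occupied by player $\sigma(a)$, where $\sigma$ is a uniformly random permutation which the rules cannot inspect. Such a tournament is symmetric. Conversely, adding a random draw to a symmetric tournament leaves its win vector unchanged.

\medskip\noindent
{\sc Three classes of tournaments:} A tournament is \emph{unforgiving} if, whatever the results, the winner has lost no match. Beaten players may continue to serve as opponents, and the winner may be picked from the unbeaten players by any rule. A \emph{knockout} is a tournament in which only unbeaten players are ever paired, and which continues until just one of them is left to be the winner. It therefore has exactly $n-1$ matches. A \emph{bracket} is a knockout whose pairings are prescribed by a rooted binary tree, not necessarily balanced, with the slots as its leaves.

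\medskip
Every bracket is a knockout, every knockout is unforgiving, and every unforgiving tournament is honest.

\section{Unforgiving tournaments}\label{sect:unforgiving}

For a finite set $S$ of positive integers put
\[
\rho(S)=1-\prod_{j\in S}\Bigl(1-\frac1j\Bigr),
\]
and let
\[
\mathcal R_n=\bigl\{x\in[0,1]^n:\ x([n])=1\text{ and }x(S)\leq\rho(S)\text{ for all }S\subseteq[n]\bigr\}.
\]
We call $\mathcal R_n$ the \emph{record polytope}, for a reason that will appear in Section \ref{sect:extremal}.

\begin{theorem}\label{thm:upper}
For every symmetric, unforgiving $n$-player tournament and every $P\in\mathcal D_n$, the win vector lies in $\mathcal R_n$. In particular, for each $k\in[n]$,
\[
\pi_k\leq\frac1k\qquad\text{and}\qquad\pi_1+\dots+\pi_k\geq\frac kn.
\]
\end{theorem}

We obtain this from a statement which applies to any tournament with a random draw. Define the \emph{order of exit} as follows. First come the players who lose at least one match, in the order of their first defeats. Then come the unbeaten players in the order of their slots, except that the winner, if unbeaten, is put last. In a knockout this is just the order of elimination. Let
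\[
I_j=\#\{i<j:\ i\text{ exits before }j\}
\]
be the number of better players whom $j$ outlasts.

The sequence $(I_1,\dots,I_n)$ is an inversion table, and it determines the order: insert the players $1,2,\dots,n$ in turn, placing $j$ after exactly $I_j$ of those already present. This is a bijection between the orderings of $[n]$ and the integer sequences $z$ with $0\leq z_j<j$. Hence, if the order were decided by a uniform lottery, the $I_j$ would be independent, with $I_j$ uniform on $\{0,\dots,j-1\}$.

\begin{theorem}\label{thm:exit}
Consider any $n$-player tournament with a random draw, and any $P\in\mathcal D_n$. The tournament can be coupled with independent random variables $Z_1,\dots,Z_n$, where $Z_j$ is uniform on $\{0,\dots,j-1\}$, in such a way that $I_j\leq Z_j$ for all $j$.
\end{theorem}

We postpone the proof to the end of the section and first draw the consequences.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
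We may assume that the tournament has a random draw. If $j$ wins, then he is unbeaten and exits last. Thus $I_j=j-1$, which forces $Z_j=j-1$. The events $\{Z_j=j-1\}$ are independent and have probabilities $1/j$, so $\pi(S)\leq\rho(S)$. The two particular inequalities come from $\rho(\{k\})=1/k$ and $\rho(\{k+1,\dots,n\})=1-k/n$.
\end{proof}

The next result concerns rewards other than the title.

\begin{corollary}\label{cor:prizes}
Consider a tournament with a random draw, and let $P\in\mathcal D_n$.
\par (i) Player $j$ is among the last $q$ to exit with probability at most $q/j$.
\par (ii) Suppose that the $t$th player to exit receives a prize $c_t$, where $c_1\leq\dots\leq c_n$. Then, for each $k$, the expected total prize of the $k$ best players is at least $\frac kn(c_1+\dots+c_n)$.
\end{corollary}

\begin{proof}
(i) If $j$ is among the last $q$, then $Z_j\geq I_j\geq j-q$.

(ii) Let $F(z)$ be the total prize of the players $1,\dots,k$ in the order encoded by $z$. After the first $k$ insertions these players occupy the positions $1,\dots,k$, whatever $z$ is. Inserting a player $j>k$ moves the occupant of position $y$ to position $y+\mathbf 1\{z_j<y\}$. This expression is non-decreasing in $y$ and non-increasing in $z_j$, so $F$ is non-increasing in every coordinate. Hence $\EE F(I)\geq\EE F(Z)$, and $Z$ encodes a uniformly random order.
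\end{proof}

Conjecture 4.2 of \cite{HMW} amounts to the assertion that $\mathcal A_n^*$ contains the win vector of every symmetric and honest tournament at every $P\in\mathcal D_n$. It is verified there for tournaments which begin by excluding a random player from all matches. The only fact we need about $\mathcal A_n^*$ is Lemma 5.3 of \cite{HMW}. It says that $x\in\mathcal A_n^*$ whenever $nx$ is the vector of column sums of a non-negative lower triangular matrix $(m_{ij})$ whose rows sum to $1$ and which has $m_{ij}\leq\frac12$ for $j\notin\{1,i\}$.

\begin{corollary}\label{cor:conj}
$\mathcal R_n\subseteq\mathcal A_n^*$. Hence the win vector of a symmetric, unforgiving tournament at any $P\in\mathcal D_n$ lies in $\mathcal A_n^*$.
\end{corollary}

\begin{proof}
Let $x\in\mathcal R_n$. For $j\leq i$, put $\kappa_{ij}=1$ if $j\in\{1,i\}$ and $\kappa_{ij}=\frac12$ otherwise. We must send $nx_j$ units out of each column $j$ and one unit into each row $i$, with at most $\kappa_{ij}$ going from $j$ to $i\geq j$. By the max-flow min-cut theorem, this is possible if
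\[
n\,x(S)\leq c(S):=\sum_{i=1}^n\min\Bigl\{1,\sum_{j\in S,\ j\leq i}\kappa_{ij}\Bigr\}
\]
for every non-empty $S\subseteq[n]$. If $1\in S$ then $c(S)=n$ and there is nothing to prove. Otherwise let $a<b$ be the two smallest elements of $S\cup\{n+1\}$, so that $a\geq2$. Then
\[
c(S)=1+\frac{b-a-1}{2}+(n-b+1)=n-\frac{a+b-3}{2}.
\]
Since $S\subseteq\{a\}\cup\{b,\dots,n\}$, we also have $n\,x(S)\leq n-(a-1)(b-1)/a$. It remains to note that
\[
\frac{(a-1)(b-1)}{a}-\frac{a+b-3}{2}=\frac{(a-2)(b-a-1)}{2a}\geq0.\qedhere
\]
\end{proof}

\begin{remark}
The polytope $\mathcal R_3$ is exactly the pentagon of \cite[Theorem 3.6]{HMW}. For $n\geq4$, however, Theorem 4.3 of \cite{HMW} provides symmetric and honest tournaments with $\pi_3$ arbitrarily close to $\frac{n-1}{2n}>\frac13$. So ``unforgiving'' cannot be weakened to ``honest'' in Theorem \ref{thm:upper}.
\end{remark}

We now prove Theorem \ref{thm:exit}. The idea is to let an auditor reproduce the tournament by asking the players yes-or-no questions about their ranks. The questioning is modelled on a clock auction (see \cite{MS}), in which bidders are held to ever higher standards and reveal their exact values only by dropping out.

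\begin{proof}[Proof of Theorem \ref{thm:exit}]
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. If the $t$th match is between slots $a<b$, we let $a$ win it if and only if $U_t<p_{\sigma(a)\sigma(b)}$. Condition on all the $U_t$ and on all random choices made by the rules, so that only the draw $\sigma$ remains random. The same inequality tells us who \emph{would} lose the $t$th match for any hypothetical pair of ranks, equal or not. Double monotonicity gives the following property.
\begin{itemize}
\item[(M)] A slot which would lose at a given pair of ranks would still lose if its own rank were unchanged and that of its opponent were improved.
\end{itemize}

The auditor knows everything except $\sigma$. For each slot $a$ she keeps a bound $\theta_a$, initially equal to $n$. To \emph{question} $a$ is to ask whether $\sigma(a)=\theta_a$, and we call this a question \emph{at level} $\theta_a$. If the answer is no, she lowers $\theta_a$ by one. If it is yes, the slot becomes \emph{exposed} and is never questioned again. At all times $\sigma(a)\leq\theta_a$, with equality for exposed slots.

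To settle a match between $a$ and $b$, she repeats the following step.
\begin{quote}
Let $c\in\{a,b\}$ be the slot which would lose if the ranks were $\theta_a$ and $\theta_b$. If $c$ is exposed, declare it the loser and stop. Otherwise, question $c$.
\end{quote}
This terminates, since each question lowers a bound or exposes a slot. The declared loser is the true loser by (M), because its rank equals its bound and its opponent's rank is at least as good as the opponent's bound. Moreover, an answer yes leaves both bounds unchanged, so the slot which gave it is at once declared the loser. It follows that, while the tournament lasts, a slot becomes exposed exactly during the match in which it is first defeated.

Knowing the result, the auditor can work out the next pairing, and so she follows the tournament to its end. She then takes the unbeaten slots in their order of exit and questions each until it is exposed. Altogether, \emph{the players are exposed in their order of exit.}

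Player $i$ is questioned once at each of the levels $n,n-1,\dots,i$. Hence exactly $j$ questions are asked at level $j$, one to each of the players $1,\dots,j$, and only player $j$ answers yes. Let $Z_j\in\{0,\dots,j-1\}$ be the number of questions at level $j$ which precede this answer. If $i<j$ exits before $j$, then $i$ has been questioned at level $j$ before $j$ is exposed. Therefore $I_j\leq Z_j$.

Finally, the vector $Z=(Z_1,\dots,Z_n)$ determines $\sigma$. Indeed, each question is determined by the previous answers, and the answer to the $r$th question at level $j$ is yes if and only if $r=Z_j+1$. So from $Z$ we can replay the whole audit, which ends with every rank known. The map $\sigma\mapsto Z$ is thus an injection between two sets of size $n!$, and hence a bijection. As $\sigma$ is uniform, $Z$ is uniform on $\prod_{j}\{0,\dots,j-1\}$. This holds for every value of the variables on which we conditioned, so it also holds unconditionally.
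\end{proof}

\section{Maximally unfair tournaments}\label{sect:extremal}

In a list of distinct ranks, call an entry a \emph{record} if it is better than all later entries. In an ordering of $[m]$, the rank $j$ is a record if and only if all of $1,\dots,j-1$ precede it. The inversion table therefore gives the classical fact \cite{Re} that the set $R$ of records in a uniformly random ordering contains each $j$ independently with probability $1/j$. Thus
\[
\rho(S)=\PP(R\cap S\neq\emptyset).
\]

This suggests how to attain the bounds in Theorem \ref{thm:upper}. Examine the players in the order of the draw. Give each one a test which the best player not yet seen would pass, but which anybody worse would fail. Those who fail are out, but we take care to learn their ranks, so that we know how hard to make the next test. At the end, the unbeaten players are exactly the records, and all their ranks are known. We may then crown whichever of them we like.

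The following standard lemma tells us whom to choose. It is a case of Gale's supply-demand theorem \cite{Ga}, and is familiar in auction theory through Border's theorem \cite{Bo}.

\begin{lemma}\label{lem:select}
Let $x\in[0,1]^m$ satisfy $x(S)\leq\rho(S)$ for all $S\subseteq[m]$. There is a randomized rule which selects at most one element from any given subset of $[m]$ and which, when applied to $R$, selects each $j$ with overall probability $x_j$.
\end{lemma}

\begin{proof}
Join a source to each $j\in[m]$ with capacity $x_j$, each $j$ to every set $A\subseteq[m]$ containing it with infinite capacity, and each $A$ to a sink with capacity $\PP(R=A)$. A finite cut whose source side meets $[m]$ in $S$ has capacity at least $x([m]\setminus S)+\rho(S)\geq x([m])$. So some flow $\varphi$ saturates all edges at the source. Given $A$, select $j$ with probability $\varphi(j,A)/\PP(R=A)$, and select nothing if $\PP(R=A)=0$.
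\end{proof}

\subsection{When beaten players may play on}

Here the ranks of beaten players can be learned from long series of matches, a device taken from the proof of \cite[Theorem 4.3]{HMW}.

\begin{theorem}\label{thm:allranks}
For each $n\geq4$ there is a Bradley--Terry matrix $P\in\mathcal D_n$ with the following property. For every $x\in\mathcal R_n$, some symmetric, unforgiving tournament has a win vector $\pi=\pi(P)$ with
\[
|\pi(S)-x(S)|\leq\frac4n\qquad\text{for all }S\subseteq[n].
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be a large integer and put $w_j=\lambda^{-2^j}$, so that $p_{ij}=1/(1+\lambda^{2^i-2^j})$. The off-diagonal entries are all distinct. By the law of large numbers, a sufficiently long series of matches between two slots therefore reveals the ranks of both, with error probability at most $1/\lambda$. We call this \emph{identifying} them. The tournament has a random draw, and attributes ranks to the slots as follows.

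\smallskip
\emph{Step 1:} Identify slots $1$ and $2$, and \emph{discard} both.

\emph{Step 2:} For $t=3,\dots,n-1$, let $b$ be the best rank not yet attributed, and let $e$ be the worst rank attributed to a discarded slot. If $b>e$, abort. Otherwise, slot $t$ plays $N=\lambda^{2^e-2^b-1}$ matches against the slot to which $e$ was attributed. If it wins them all, attribute the rank $b$ to it and \emph{shortlist} it. If not, discard it and find its rank by identifying it against slot $1$.

\emph{Step 3:} Attribute the remaining rank to slot $n$, and shortlist it. Choose the winner by applying the rule of Lemma \ref{lem:select} to the set of shortlisted ranks.

\smallskip
We also abort if some rank is attributed twice, or if the rule selects nothing. Whenever we abort, the winner is slot $n$, which has played no match. So the tournament is symmetric and unforgiving.

Suppose that all attributions before time $t$ are correct and that $b<e$. The true rank $c$ of slot $t$ is at least $b$. If $c=b$, the slot loses one of its $N$ matches with probability at most $N\lambda^{2^b-2^e}=1/\lambda$. If $c>b$, then
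\[
Np_{ec}\geq Np_{e,b+1}\geq\tfrac12N\lambda^{2^{b+1}-2^e}=\tfrac12\lambda^{2^b-1}\geq\tfrac12\lambda,
\]
so it wins them all with probability at most $\exp(-\lambda/2)$. Hence the probability that any attribution is wrong tends to $0$ as $\lambda\to\infty$, uniformly in $x$.

If no attribution is wrong, we reach Step 3 with a shortlist equal to the set $R$ of records of $(\sigma(1),\dots,\sigma(n))$, unless slot $1$ or $2$ holds a record, or $b>e$ at some time $t$. In the latter case all discarded ranks are better than $b$, as are all shortlisted ones, so the first $t-1$ slots hold the $t-1$ best players. These exceptions have total probability at most
\[
\frac1n+\frac1{n-1}+\sum_{s=2}^{n-2}\binom ns^{-1}\leq\frac1n+\frac1{n-1}+\frac{2(n-3)}{n(n-1)}<\frac4n.
\]
For large $\lambda$, the winner thus agrees with the element selected from $R$ with probability at least $1-4/n$. That element has distribution $x$.
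\end{proof}

\subsection{When the loser goes home}

In a knockout there are only $n-1$ matches, and a player can no longer be examined once he has failed. We therefore read his rank off the \emph{time} at which he fails. Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:knockout}
There are absolute constants $C$ and $n_0$ such that the following holds. Let $n\geq n_0$ and $1\leq m\leq\log n/(7\log\log n)$. There is a Bradley--Terry matrix $P\in\mathcal D_n$ such that, for every $x\in[0,1]^m$ with $x(S)\leq\rho(S)$ for all $S\subseteq[m]$, some symmetric $n$-player knockout satisfies
\[
\sum_{j=1}^m|\pi_j(P)-x_j|\leq\frac{C}{\log n}.
\]
\end{theorem}

\begin{proof}
Let $L=\lceil(\log n)^3\rceil$. Call the players $1,\dots,m$ \emph{stars} and the others \emph{ordinary}. Ordinary players have strength $1$, and star $j$ has strength $w_j=L^{2(m-j+1)}$. For $0\leq j\leq m$ put $t_j=L^{2(m-j)+1}$, so that
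\[
t_j=w_j/L\quad\text{and}\quad t_{j-1}=Lw_j\quad(1\leq j\leq m),\qquad t_m=L.
\]
Let $r=2Lt_0$. The bound on $m$ gives $r\leq n^{6/7+o(1)}$.

After the random draw, the last $r$ slots are set aside as \emph{reserves}. In a \emph{trial of length $t$}, a player meets reserves who have not yet played, one after another, until he either loses or has won $t$ matches. The rules are as follows.

\smallskip
\emph{Step 1:} Split the first $n-r$ slots into $L$ intervals, called \emph{sections}, whose sizes differ by at most one. Each section plays a knockout with at most $\lceil\log_2n\rceil$ rounds.

\emph{Step 2:} Put $M=[m]$. As long as $M\neq\emptyset$, take the section winners in the order of their sections, and give the current one a trial of length $t_b$, where $b=\min M$.
\par - If he survives, shortlist him with the label $b$, and delete $b$ from $M$.
\par - If he loses after exactly $X$ wins, and $t_j\leq X<t_{j-1}$ for some $j\in M$, delete $j$ from $M$.

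\emph{Step 3:} Apply the rule of Lemma \ref{lem:select} to the set of labels. The player whose label is selected, if any, is \emph{chosen}. Give every other shortlisted player a trial of length $t_0$.

\emph{Step 4:} All unbeaten players except the chosen one play a knockout, in any fixed manner. Its winner meets the chosen player in the final, or is the champion if nobody was chosen.

\smallskip
At most $(L+m)t_0<r$ reserves are used in trials, so this is a well-defined symmetric knockout. We list the things that can go wrong, bounding the probability that each happens while none of the earlier ones does.

(a) Some star is a reserve, or two stars share a section. This has probability at most $mr/n+m^2/L$.

(b) Some star fails to win his section. A star loses to an ordinary player with probability at most $1/w_m=L^{-2}$, so this has probability at most $m\lceil\log_2n\rceil/L^2$.

(c) Some trial in Step 2 is misleading. Regard each section winner's trial as the beginning of an unending series against ordinary players, and let $X$ be his number of wins before the first defeat. For a player of strength $w$ we have $\PP(X\geq t)=(1+1/w)^{-t}$. For star $j$ this gives
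\[
\PP(X<t_j)\leq\frac{t_j}{w_j}=\frac1L,\qquad\PP(X\geq t_{j-1})=\Bigl(1+\frac1{w_j}\Bigr)^{-Lw_j}\leq2^{-L},
\]
while an ordinary player has $\PP(X\geq t_m)=2^{-L}$. We call these outcomes misleading. Their total probability is at most $m/L+L2^{-L}$.

(d) Somebody survives his trial in Step 3. Since $t_0\geq Lw_j$ for all $j$, this has probability at most $m2^{-L}$.

(e) The chosen player loses the final.

Suppose that (a)--(c) do not occur. By induction, $M$ is always the set of stars in the sections not yet treated in Step 2. Indeed, star $b=\min M$ survives his trial and receives the correct label. A star $j>b$ has $t_j\leq X<t_{j-1}\leq t_b$, so he is eliminated and $j$ is deleted. An ordinary player is eliminated and leaves $M$ unchanged. The shortlist is therefore the set $R$ of records of the list of stars taken in slot order, and this list is a uniformly random ordering of $[m]$. If (d) does not occur either, then no star other than the chosen one reaches Step 4. So (e) contributes at most $L^{-2}$.

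Since $m\leq\log n$, these probabilities sum to $O(1/\log n)$. When nothing goes wrong, the champion is the star selected from $R$ if there is one, and an ordinary player otherwise. The rule selects $j$ from $R$ with probability $x_j$, and the theorem follows.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:knockout} together determine, for each fixed $m$, the limit as $n\to\infty$ of the set of vectors $(\pi_1,\dots,\pi_m)$ attainable by symmetric knockouts with $P\in\mathcal D_n$. We single out two consequences.

\begin{corollary}\label{cor:limit}
(i) For a fixed finite set $S$ of ranks, the supremum of $\pi(S)$ over all symmetric $n$-player knockouts and all $P\in\mathcal D_n$ tends to $\rho(S)$ as $n\to\infty$.
\par (ii) For each fixed $k\geq2$, there are symmetric $n$-player knockouts and Bradley--Terry matrices for which $\pi_k\to1/k$ and $\pi_1+\dots+\pi_{k-1}\to0$ as $n\to\infty$.
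\end{corollary}

\begin{proof}
The upper bound in (i) is Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:knockout} with $x_j$ the probability that $j$ is the smallest element of $R\cap S$. For (ii), apply it to $x=(0,\dots,0,1/k)$.
\end{proof}

By (ii), the theorem of Chung and Hwang for Bradley--Terry players does not extend to knockouts with adaptive pairings.

\section{Fixed brackets}\label{sect:brackets}

A bracket cannot keep track of who has been eliminated, and this limits how unfair it can be. We begin with an example. Like Israel's \cite{Is}, it has a final between two very different halves. A \emph{ladder of length $t$} is a sequence of $t$ matches, in each of which the current survivor meets a player who has not yet played. Fix $\gamma\in(0,1)$ and let $L$ be a large integer.

\medskip\noindent
{\sc Bracket $B_{L,\gamma}$:} There are $L$ sections, each a balanced bracket with $2^L$ slots. Of these, $\lfloor\gamma L\rfloor$ belong to the \emph{easy half} and the rest to the \emph{hard half}.
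\par - In the easy half, the section winners play off for a place in the final.
\par - In the hard half, each section winner enters his own ladder of length $L^3$. Those who emerge play off, and the winner enters a ladder of length $L^5$. Whoever emerges from it takes the other place in the final.
\par\noindent The two play-offs are arbitrary fixed brackets, and all slots, including those on the ladders, are filled by a random draw.

\medskip
Call the players $1,2,3$ stars and the others ordinary. Fix $p\in(0,\frac12]$, and let $p_{21}=p_{31}=p$ and $p_{23}=\frac12$. Ordinary players are evenly matched with one another, and beat the players $1,2,3$ with probabilities $0$, $L^{-4}$ and $L^{-2}$ respectively. This matrix is doubly monotonic.

Let $L\to\infty$. The ladders contain a vanishing fraction of the slots. So, up to an error of $o(1)$, the stars are in distinct sections, and each is in the easy half independently with probability $\gamma$. Nobody plays more than $2L+1$ matches outside the ladders. Hence, with probability $1-o(1)$, no star loses to an ordinary player outside the ladders, player $3$ does not survive a short ladder, and player $2$ survives a short ladder but not the long one. In particular, players $2$ and $3$ can win only from the easy half. Up to terms that are $o(1)$, the contributions to $\pi_2$ and $\pi_3$ are as follows.

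\emph{Case 1:} Player $2$ is the only star in the easy half. Player $3$ is eliminated before meeting player $1$, who reaches the final. So player $2$ wins with probability $p$.

\emph{Case 2:} Player $3$ is the only star in the easy half. Now $1$ and $2$ meet in the hard half. With probability $p$, player $2$ wins this match and then falls on the long ladder, leaving player $3$ an ordinary opponent in the final. So player $3$ wins with probability $p+(1-p)p$.

\emph{Case 3:} There are at least two stars in the easy half. If they are player $1$ and just one other, the latter wins with probability $p$. If they include both $2$ and $3$, these two are interchangeable. So this case contributes equally to $\pi_2$ and $\pi_3$, and at most $2\gamma^2$ to each.

Cases 1 and 2 each have probability $\gamma(1-\gamma)^2$, and therefore
\begin{equation}\label{eq:example}
\pi_3-\pi_2=\gamma(1-\gamma)^2p(1-p)+o(1),\qquad 0<\pi_2\leq\gamma(1-\gamma)^2p+2\gamma^2+o(1).
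\end{equation}
With $\gamma=\frac13$ and $p=\frac12$ we get $\pi_3-\pi_2\to\frac1{27}$. If instead we let first $L\to\infty$, then $\gamma\to0$ and then $p\to0$, we find that $\pi_3/\pi_2$ can exceed any number less than $2$. The main result of this section is that no bracket can do worse.

\begin{theorem}\label{thm:bracket}
For every bracket with a random draw and every $P\in\mathcal D_n$,
\[
\pi_j\leq2\pi_i\qquad\text{whenever }i<j.
\]
No smaller constant is valid for all $n$, even for $i=2$ and $j=3$. For $i=1$ one has $\pi_j\leq\pi_1$.
\end{theorem}

The last assertion is the easy case, and we claim no novelty for it. It is included for comparison with Corollary \ref{cor:limit}(ii).

The proof follows the value of a position in the bracket backwards, one match at a time. For a function $G:[n]\to[0,\infty)$ and a player $f$, define
\[
(T_fG)(x)=p_{xf}\,G(x)+p_{fx}\,G(f).
\]
This is the expected value of $G$ at the winner of a match between $x$ and $f$. The operator $T_f$ need not preserve monotonicity of $G$, but it does preserve a weaker property.

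\begin{lemma}\label{lem:cone}
Fix $i\in[n]$. Put $c_e=\min\{p_{ie},\frac12\}$ and $M(G)=\max_{x\geq i}G(x)$. If $G:[n]\to[0,\infty)$ satisfies
\begin{equation}\label{eq:cone}
G(e)\geq c_e\,M(G)\qquad\text{for all }e\in[n],
\end{equation}
then so does $T_fG$, for every $f\in[n]$.
\end{lemma}

\begin{proof}
Write $G'=T_fG$, $M=M(G)$, $M'=M(G')$ and $g=G(f)$. Clearly $M'\leq\max\{M,g\}$.

\emph{Case 1:} $g>M$. Then $f<i$, so $G'(e)\geq p_{fe}\,g\geq p_{ie}\,g\geq c_eM'$ for every $e$.

\emph{Case 2:} $g\leq M$. Then $M'\leq M$, and we claim that also $M'\leq2g$. If $f\geq i$, then $c_f=\frac12$ and \eqref{eq:cone} gives $M\leq2g$. If $f<i$, then $c_f=p_{if}$ and \eqref{eq:cone} gives $p_{if}M\leq g$. Hence, for every $x\geq i$,
\[
G'(x)\leq p_{xf}M+g\leq p_{if}M+g\leq2g.
\]
This proves the claim. Now $G(e)\geq c_eM\geq c_eM'$ and $g\geq\frac12M'\geq c_eM'$. Since $G'(e)$ is a convex combination of $G(e)$ and $g$, it too is at least $c_eM'$.
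\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bracket}]
Sharpness follows from \eqref{eq:example}. For the bound, condition on the slots of all players other than $i$ and $j$, and let $a,b$ be the two remaining slots. Let $v$ be the match at which the paths from $a$ and $b$ to the root join. The subtrees hanging off these paths contain neither $a$ nor $b$, so their winners are independent of which way round $i$ and $j$ are placed. Condition on these winners too. Let $f_1,\dots,f_s$ be those who enter, in this order, along the path from $b$ before $v$. Let $E$ be the set of those who enter along the path from $a$ to the root, at matches other than $v$.

Let $H(x)$ be the player who arrives at $v$ from the side of $b$, when $b$ is occupied by $x$. Put $G_0(x)=p_{ix}$ and $G=T_{f_1}\cdots T_{f_s}G_0$, so that $G(x)=\EE\,p_{i,H(x)}$ for $x\in\{i,j\}$. If $j$ is in slot $a$ and $i$ in slot $b$, then $j$ wins the tournament with probability
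\begin{equation}\label{eq:jwins}
\EE\,p_{j,H(i)}\cdot\prod_{e\in E}p_{je}\;\leq\;G(i)\prod_{e\in E}p_{ie}.
\end{equation}
If $i$ is in slot $a$ and $j$ in slot $b$, then $i$ wins with probability
\begin{equation}\label{eq:iwins}
G(j)\prod_{e\in E}p_{ie}.
\end{equation}
The function $G_0$ satisfies \eqref{eq:cone}, because $M(G_0)\leq1$. By Lemma \ref{lem:cone}, so does $G$. As $c_j=\frac12$, this gives $G(i)\leq M(G)\leq2G(j)$, so \eqref{eq:jwins} is at most twice \eqref{eq:iwins}. The same holds with $a$ and $b$ interchanged. Adding the two inequalities and averaging yields $\pi_j\leq2\pi_i$.

Finally let $i=1$. Then $G_0$ attains its minimum at $1$. If $F$ is any function with this property, then for all $e$ and $f$,
\[
(T_fF)(e)-F(1)\geq p_{fe}\bigl(F(f)-F(1)\bigr)\geq p_{f1}\bigl(F(f)-F(1)\bigr)=(T_fF)(1)-F(1),
\]
so $T_fF$ has it too. Thus $G(1)\leq G(j)$, and the same comparison gives $\pi_j\leq\pi_1$.
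\end{proof}

\section{Final Remarks}\label{sect:final}

We return to the questions raised in \cite{HMW}. As regards realism, gross unfairness needs neither a champion who never plays nor a lottery in place of a final. Single elimination with a random draw and plenty of byes is enough. That said, our extremal examples are very large and very lopsided, and we make no claim about the size of the effect in any actual competition.

As regards strengthening honesty, no condition that is satisfied by all knockouts can force fairness. What one gains by making every defeat fatal is the system \eqref{eq:main} and, by Theorem \ref{thm:allranks}, asymptotically nothing more. The gain is robust, however. The proof of Theorem \ref{thm:exit} uses only property (M), one match at a time. It therefore still applies if every match has its own doubly monotonic matrix, chosen in the light of earlier results. This covers, for instance, ties played as best-of-five or best-of-seven series, each series being counted as one match.

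Two problems remain. Theorem \ref{thm:knockout} controls only about $\log n/\log\log n$ ranks, because the lengths of the trials grow geometrically. We do not know whether some restriction of this kind is necessary.

\begin{question}
Is every point of $\mathcal R_n$ within total variation distance $o(1)$ of the win vector of a symmetric $n$-player knockout at some $P\in\mathcal D_n$?
\end{question}

For brackets we have found the largest ratio, but not the largest difference. If $i<j$ and $\pi_j>\pi_i$, then Theorem \ref{thm:bracket} gives $j\geq3$ and $\pi_j-\pi_i\leq\frac12\pi_j$, which is at most $\frac16$ by Theorem \ref{thm:upper}. By \eqref{eq:example}, the difference can approach $\frac1{27}$.

\begin{question}
What is the supremum of $\pi_j-\pi_i$ over all $i<j$, all brackets with a random draw and all doubly monotonic matrices?
\end{question}

\end{document}
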